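# Two cross-tree transitions can counterfeit a lineage tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinreb and Klein showed that a lineage tree can be read from the covariance of clonal barcode counts, and that a differentiation path crossing the tree betrays itself by breaking symmetries of that covariance. We ask how far such a consistency check can be extended, in acyclic branching processes where sister cells choose their fates independently. With at most one cross-tree transition, covariances that fit a binary tree exclude every progenitor whose set of fates is not a clade of that tree. With two transitions, no check can do so. Using particular unbounded offspring laws, we construct a mixture of two founder types, both obeying the hierarchy (A,(B,C)), whose entire clone distribution is that of a uniform population obeying ((A,B),C). With more transitions, the true and apparent trees can be any pair. For trees with bounded offspring numbers, we prove that each clade belongs to a real progenitor in every process with the same clone distribution. Under mild conditions on the tree process, nothing further is forced: any other progenitors can be added without changing the distribution.

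clonal barcodes | branching processes | identifiability

When a population of progenitors is barcoded once, chance differences between clones are passed down the differentiation hierarchy. Weinreb and Klein (1) turned this observation into a reconstruction method, CLiNC. If sister cells choose fates independently, repeatedly joining the cell types with the greatest normalized covariance recovers the tree. The covariances also obey equalities called conformal symmetries (1, 2), and ref. 1 determines which of these are broken by a single transition across a given tree.

With two or three transitions, CLiNC performed much worse in simulations (1). This might be a shortcoming of covariance, which discards most of the data. One can fit barcode patterns to explicit pathway models (3), and the generating function of a tree satisfies differential identities that constrain moments of all orders (4). Could a better statistic verify a tree against several transitions?

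Phylogenetics offers precedents in both directions. Matsen and Steel (5) found that, for two-state characters, a mixture of two processes on one tree can exactly mimic another tree. Theirs is the closest earlier result, and it motivates the form of our first theorem. Such mimicry is ruled out in some other substitution models (6), and Brits et al. (7) recently proved, in their substitution setting, that trees can be distinguished from networks apart from certain degenerate substructures. These theorems concern characters evolving along edges and do not apply to counts of dividing cells. For clonal data, Parigini and Greulich (8) showed that different self-renewal strategies can become indistinguishable asymptotically.

Here we give exact examples in which the hierarchy itself is misread, and we show that two is the least number of transitions for which a conflicting progenitor can go unseen. We then determine what a perfectly tree-like clone distribution does establish when offspring numbers are bounded.

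> **Significance.** A good fit between barcode data and a lineage tree is naturally taken as support for that tree. We describe a model tissue that fits a tree perfectly, however many clones are measured, although the tree's bipotent progenitor does not exist and a different one does. In this example, the discrepancy can be found only by another kind of experiment.

## Results

**Model.** A *process* is a finite directed acyclic graph of cell states, all reachable from a root 0. Its sinks, or *leaves*, are the observed cell types. A cell in a nonleaf state $v$ is replaced by $N_v$ daughters, where $N_v$ has positive mean, finite variance and probability-generating function (PGF) $f_v$. Each daughter independently enters a child state $w$ with probability $p_{vw}>0$, and different cells act independently. The PGF of the leaf counts descending from one cell satisfies

$$\Psi_v=f_v(S_v),\qquad S_v=\sum_w p_{vw}\Psi_w,\qquad \Psi_i=z_i\ \text{ for a leaf } i. \tag{1}$$

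Each barcode yields an independent sample $(X_i)$ from the *clone law*, whose PGF is $\Psi_0$. Two processes are *equivalent* if their clone laws are equal.

A state *divides* if $\Pr(N_v\ge2)>0$. Its *potency* $U_v$ is the set of leaves that it can reach. The *hierarchy* of a process is the family of potencies, of size at least two, of its dividing states. The number of *cross-tree transitions* is the number of edges beyond those of a spanning tree, $\sum_{v\ne0}(\text{number of parents of }v-1)$.

A *tree process* has no cross-tree transitions and at most two children per state, and every state with two children divides. States with one child are allowed and represent amplification or loss. The hierarchy of a tree process is the set of clades of a rooted binary tree $T$, where clades have at least two leaves. This is the independent-sister model of ref. 1 on a binary tree.

**The Covariance Test.** Let $e_v$ be the expected number of cells entering $v$. Let $q_v(i)$ be the fraction of the expected output of type $i$ that passes through $v$. Then (*SI Appendix*, section 1)

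$$G_{ij}:=\frac{\partial_i\partial_j\Psi_0(\mathbf 1)}{e_ie_j}=\sum_v\kappa_v\,q_v(i)\,q_v(j),\qquad \kappa_v=\frac{f_v''(1)}{e_v f_v'(1)^2}. \tag{2}$$

The sum is over nonleaf states, and $\kappa_v>0$ exactly when $v$ divides. For $i\ne j$, the normalized covariance of ref. 1 is $\tilde C_{ij}=G_{ij}-1$. Eq. 2 extends the independent-sister case of their covariance formula, and has the form familiar from admixture graphs (9).

We say that a process *passes the covariance test for* $T$ if

$$G_{ij}>G_{ik}=G_{jk}$$

for all distinct leaves such that some clade of $T$ contains $i$ and $j$ but not $k$. The inequality underlies neighbor joining, and the equality is conformal symmetry. By Eq. 2, every tree process on $T$ passes.

**A Counterfeit with Two Transitions.** Two trees differ by an *interchange* if a subtree ((A,B),C) of one is replaced by (A,(B,C)) in the other. Here A, B and C may be leaves or subtrees.

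**Theorem 1.** *Let $T'$ be obtained from a rooted binary tree $T$ by an interchange. There is a tree process on $T$ that is equivalent to a process with two cross-tree transitions whose hierarchy is exactly the set of clades of $T'$. If the interchange is at the root, the second process is an equal mixture of two tree processes, one on $T'$ and one on its subtree* (B,C).

The construction uses the Poisson and logarithmic offspring laws,

$$\pi_\mu(s)=e^{\mu(s-1)},\qquad \ell_\theta(s)=\frac{\log(1-\theta s)}{\log(1-\theta)}\quad(0<\theta<1).$$

The latter is a classical law of family sizes in birth–death processes (10). Write $x,y,z$ for the PGFs of A, B and C, and put $a=1/(2-x)$ and $b=e^{y-1}$. Then

$$\ell_{3/4}\!\left(\frac{(1+a)b+z}{3}\right)=\frac12\,\ell_{1/2}\!\left(\frac{b+z}{2}\right)+\frac12\,\ell_{1/2}\!\left(a\cdot\frac{2b}{4-b-z}\right). \tag{3}$$

The left side combines A with B first, whereas both terms on the right combine B with C first. The point of the proof is that every combination can be carried out by a legitimate offspring law with independent sister fates (Table 1).

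**Table 1. Two equivalent processes.**

| Process | State | Offspring PGF | Children (relative probabilities) |
|---|---|---|---|
| Tree | root | $\ell_{3/4}$ | AB (2), C (1) |
| | AB | $\pi_{1+\beta}$ | A₁ ($\beta$), B (1) |
| | A₁ | $g$ | A |
| Counterfeit | root | $s$ | R (1), M (1) |
| | R | $\ell_{1/2}$ | B₁ (1), C (1) |
| | B₁ | $\pi_1$ | B |
| | M | $\ell_{1/2}\circ\pi_{1+2\alpha}$ | A₂ ($\alpha$), Q ($1+\alpha$) |
| | A₂ | $\ell_{1/2}$ | A |
| | Q | $\varphi$ | B (1), C₁ ($\beta$) |
| | C₁ | $\ell_{1/4}$ | C |

Here $\alpha=\log2$, $\beta=\log\frac43$, $\gamma=\log\frac32=\alpha-\beta$, and

$$g(s)=\frac1\beta\sum_{n\ge1}\frac{2^{-n}-3^{-n}}{n}s^n,\qquad \varphi(s)=\frac{(1+\beta)s+\gamma\,\ell_{1/3}(\pi_{1+\beta}(s))}{1+\alpha}.$$

In the counterfeit, half of the barcodes label multipotent founders M, and half label founders R that are restricted to B and C. Every B or C cell passes through a B/C progenitor state, either R or Q. There is no A/B progenitor. The two cross-tree transitions can be taken to be R→C and Q→B. Nevertheless, with three leaves, Eq. 2 gives

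$$\tilde C_{AB}=3\log2-1\approx1.08,\qquad \tilde C_{AC}=\tilde C_{BC}=2\log2-1\approx0.39.$$

The false clade is thus supported by a wide margin, and no symmetry of any order is broken. Because the laws are equal, they remain equal under any common scheme of cell sampling or measurement error.

**One Transition Is Not Enough.** Ref. 1 starts from a known tree and lists the symmetries that a transition breaks. To show that Theorem 1 is sharp, we must also consider whether the altered covariances could fit some other tree.

**Theorem 2.** *If a process with at most one cross-tree transition passes the covariance test for a rooted binary tree $T$, then every member of its hierarchy is a clade of $T$.*

Second moments therefore exclude conflicting progenitors when there is one transition, while the whole distribution can fail to do so when there are two.

**Exchanging Arbitrary Trees.** With more transitions, the error need not be local.

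**Theorem 3.** *For any rooted binary trees $T$ and $T'$ on the same leaves, some tree process on $T$ is equivalent to a process whose hierarchy is exactly the set of clades of $T'$.*

The tree process has a simple form. Founders expand geometrically, offspring numbers at branch points are bounded, and each committed cell gives a Poisson number of mature cells.

**What a Tree-Like Law Does Establish.** Theorems 1 and 3 use specially chosen tree processes. Hiding additional progenitors requires no tuning of the tree process.

**Theorem 4.** *Consider a tree process on $T$ in which every nonleaf state has $\Pr(N_v=1)>0$ and $\Pr(N_v=2)>0$, and every leaf has a committed precursor, meaning a parent with no other child. Let $\mathcal F$ be any family of sets of at least two leaves that includes the clades of $T$. Then $\mathcal F$ is the hierarchy of an equivalent process. Any common upper bound on the original offspring numbers can be kept.*

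The hidden progenitor correlates its fates positively, and variation in fate bias between founders cancels this effect exactly. The construction works even if no cell has more than two daughters. Removing a progenitor, by contrast, is impossible when offspring numbers are bounded.

**Theorem 5.** *If a tree process on $T$ has bounded offspring numbers, then every clade of $T$ belongs to the hierarchy of every equivalent process, whatever its number of states or transitions.*

**Corollary 6.** *For a tree process satisfying the hypotheses of Theorems 4 and 5, a family of sets of at least two leaves is the hierarchy of an equivalent process if and only if it includes the clades of $T$.*

**Lower Bounds with Bounded Offspring.** The proof of Theorem 5 examines clones in which every cell has as many daughters as possible. Some reliance on rare clones is unavoidable.

**Corollary 7.** *Consider pairs consisting of a three-leaf tree process on* ((A,B),C) *and a two-transition process with the hierarchy of* (A,(B,C)).

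*(i) For each $k$, there is such a pair with bounded offspring numbers whose joint moments agree up to order $k$.*

*(ii) There are constants $c,c'>0$ such that, for each $K\ge2$, some such pair has offspring numbers at most $K$ and requires at least $c'e^{cK}$ barcodes to distinguish with both error probabilities at most $1/3$.*

## Discussion

The restriction to a single transition in ref. 1 marks a real boundary. A broken symmetry remains valid evidence against a tree. Once two transitions are allowed, however, intact symmetries cannot guarantee the tree, and neither can any other feature of the clone law. The departure from a uniform starting population in Theorem 1 is of a familiar kind, since hematopoietic progenitor pools are known to be heterogeneous (11).

With bounded offspring numbers, presence and absence have different standing. Under the conditions of Corollary 6, an exactly tree-like law proves that the progenitors of the tree exist, but it excludes no other progenitor. Additional measurements can help. For example, barcoding a purified population of M founders would give a tree process on (A,(B,C)), which CLiNC reconstructs correctly.

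These results limit what can be guaranteed, and they do not show that any published hierarchy is wrong. Exact equality in Theorem 1 depends on the stated offspring laws. The constructions for Theorems 3 and 4 may use many transitions, and their added progenitors may carry only a small share of the cells. We have not determined the fewest transitions needed to exchange two arbitrary trees, nor have we treated self-renewal.

## SI Appendix

### 1. Preliminaries

Put $m_{vi}=\partial_i\Psi_v(\mathbf1)$, so that $q_v(i)=e_vm_{vi}/e_i$. Differentiating Eq. 1 twice gives

$$\partial_i\partial_j\Psi_v(\mathbf1)=\frac{f_v''(1)}{f_v'(1)^2}m_{vi}m_{vj}+f_v'(1)\sum_wp_{vw}\,\partial_i\partial_j\Psi_w(\mathbf1).$$

When this is iterated from the root, the first term for state $v$ receives total coefficient $e_v$. This proves Eq. 2, including the case $i=j$. Note that $q_v(i)>0$ exactly when $i\in U_v$, and that $q_v(i)=1$ when every path from the root to $i$ contains $v$.

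We use three classical identities. They are Poisson superposition, Quenouille's representation of the geometric law (12), and an elementary factorization:

$$\pi_\mu(F)\,\pi_\nu(H)=\pi_{\mu+\nu}\!\left(\frac{\mu F+\nu H}{\mu+\nu}\right), \tag{S1}$$

$$\frac{1-\theta}{1-\theta F}=\pi_{-\log(1-\theta)}\big(\ell_\theta(F)\big), \tag{S2}$$

$$1-F-H=(1-F)\left(1-\frac{H}{1-F}\right). \tag{S3}$$

### 2. Proof of Theorem 1

Choose any tree processes on A, B and C, with PGFs $x,y,z$. Apply Eq. S3 with $F=(b+z)/4$ and $H=ab/4$. Taking logarithms and dividing by $\log\frac14=2\log\frac12$ gives Eq. 3.

All offspring laws in Table 1 are valid. Indeed, $g$ has nonnegative coefficients, and

$$\beta g(s)=\log(1-s/3)-\log(1-s/2)$$

gives $g(1)=1$. The function $\varphi$ is a convex combination of PGFs because $1+\beta+\gamma=1+\alpha$.

*The tree.* We have

$$\pi_\beta(g(x))=\frac34\cdot\frac{1-x/3}{1-x/2}=\frac{1+a}{2}.$$

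By Eq. S1, $\Psi_{\rm AB}=\pi_\beta(g(x))\,\pi_1(y)=(1+a)b/2$. The root PGF is therefore the left side of Eq. 3.

*The counterfeit.* Directly, $\Psi_{\rm R}=\ell_{1/2}((b+z)/2)$. Eqs. S1 and S2 give, in turn,

$$u:=\pi_{1+\beta}(S_{\rm Q})=\pi_1(y)\,\pi_\beta(\ell_{1/4}(z))=\frac{3b}{4-z},$$

$$\pi_{1+\alpha}(\Psi_{\rm Q})=u\,\pi_\gamma(\ell_{1/3}(u))=\frac{2u}{3-u}=\frac{2b}{4-b-z},$$

$$\pi_{1+2\alpha}(S_{\rm M})=\pi_\alpha(\ell_{1/2}(x))\,\pi_{1+\alpha}(\Psi_{\rm Q})=a\cdot\frac{2b}{4-b-z}.$$

Thus $(\Psi_{\rm R}+\Psi_{\rm M})/2$ is the right side of Eq. 3.

The roots of B and C have two parents each, and no other state has more than one. The states R and Q divide and have potency B∪C, while M divides and has potency A∪B∪C. The remaining new dividing states have potency A, B or C. Starting at M or at R gives a tree process on (A,(B,C)) or on (B,C), respectively.

If the interchange is below the root, substitute the two constructions for the corresponding subtree of any one tree process on $T$. Eq. 1 shows that equivalence is preserved. ∎

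### 3. Proof of Theorem 2

Suppose that $v$ divides, $|U_v|\ge2$, and $U_v$ is not a clade. The smallest clade containing $U_v$ contains a leaf $k\notin U_v$, and both of its halves meet $U_v$. Choose $j\in U_v$ in the same half as $k$, and $i\in U_v$ in the other half. The test gives $G_{jk}>G_{ij}=G_{ik}$. In particular,

$$G_{ik}\ne G_{jk},\qquad G_{ij}\le\min(G_{ik},G_{jk}). \tag{S4}$$

We show that these conditions, which are symmetric in $i$ and $j$, cannot hold when $i,j\in U_v$ and $k\notin U_v$.

Let $\rho$ be the state with two parents and put $H=U_\rho$. If there is no such state, put $H=\emptyset$. A leaf outside $H$ has one path from the root. A leaf in $H$ has exactly two, which agree from $\rho$ onward.

*Case 1: $i,j\notin H$.* The paths to $i$ and $j$ agree down to $v$. Any state $w$ with $q_w(i)\ne q_w(j)$ is therefore below $v$, so $q_w(k)=0$. By Eq. 2, $G_{ik}=G_{jk}$.

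*Case 2: $i,j\in H$.* Any $w$ with $q_w(i)\ne q_w(j)$ is strictly below $\rho$. If such a $w$ reached $k$, then $k\in H$. Since $v$ reaches $i$ but not $k$, it would also be strictly below $\rho$. The graph below $\rho$ is a tree, so $w$ would be below $v$ as in case 1, contradicting $k\notin U_v$. Again $G_{ik}=G_{jk}$.

*Case 3: $j\in H$ and $i\notin H$, or the reverse.* By symmetry, assume the former. The state $v$ reaches both leaves, so it is a strict ancestor of $\rho$. Hence $H\subseteq U_v$ and $k\notin H$. Split the unique paths to $i$ and $k$ into their common part $\Pi$ and the remainders $\Pi_i$ and $\Pi_k$. Then $v\in\Pi_i$, and summing over nonleaf states,

$$G_{ik}=\sum_{\Pi}\kappa_w,\qquad G_{ij}=\sum_{\Pi\cup\Pi_i}\kappa_wq_w(j),\qquad G_{jk}=\sum_{\Pi\cup\Pi_k}\kappa_wq_w(j).$$

We have $\kappa_vq_v(j)>0$. If no state of $\Pi_k$ reaches $j$, it follows that $G_{ij}>G_{jk}$.

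Otherwise, one path to $j$ meets $\Pi_k$ and another meets $\Pi_i$. These paths are distinct, because no state in either remainder is an ancestor of a state in the other. They are thus the only two paths to $j$, and both contain $\Pi$. So $q_w(j)=1$ on $\Pi$, and $G_{ij}>G_{ik}$.

Every case contradicts Eq. S4. ∎

### 4. Proof of Theorem 3

Let $\Phi'(t)$ be the PGF of the process on $T'$ with exactly two daughters at each branch point, and let $D\ge2$ be its degree. Let $\Phi(t)$ be the PGF of the process on $T$ with offspring uniform on $\{1,\dots,D\}$ at each branch point. In both, use routing probabilities $1/2$ and no one-child states.

Every monomial of degree between 1 and $D$ occurs in $\Phi$, since the root can make that many daughters and every later nonleaf cell can make one. Hence, for sufficiently small $\delta\in(0,\frac12)$,

$$H=\tfrac12\Phi-\delta\Phi'=\sum_mc_mt^m$$

has nonnegative coefficients.

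Add Poisson amplification at the leaves by putting $t_i=\pi_1(z_i)$. Add a geometric expansion above the root of $T$. The resulting tree process has PGF $\Psi=1/(2-\Phi)$.

Set $\mu=-\log(1-\delta)$ and $J=\ell_\delta(\Phi')$. Thus $J$ is the PGF of a state that feeds the process on $T'$. By Eqs. S1 and S2, with $|m|=\sum_im_i$,

$$Y_m:=t^m\,\frac{1-\delta}{1-\delta\Phi'}=\pi_{|m|+\mu}\!\left(\frac{\sum_im_iz_i+\mu J}{|m|+\mu}\right).$$

This is the PGF of a Poisson state whose children are leaves and the state with PGF $J$.

Since $\sum_mc_m=\frac12-\delta$, we have $H/(1-\delta\Phi')=\theta Y$, where $Y$ is a finite convex combination of the $Y_m$ and $\theta=(\frac12-\delta)/(1-\delta)$. Put $\nu=-\log(1-\theta)$. Using $(1-\delta)(1-\theta)=\frac12$ and Eq. S3,

$$\Psi=\frac{1-\delta}{1-\delta\Phi'}\cdot\frac{1-\theta}{1-\theta Y}=\pi_{\mu+\nu}\!\left(\frac{\mu J+\nu\,\ell_\theta(Y)}{\mu+\nu}\right).$$

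The right side describes a finite process. It contains the amplified process on $T'$, and every other state is an ancestor of the root of that process, so can reach all leaves. Its hierarchy is therefore the set of clades of $T'$. ∎

### 5. Proof of Theorem 4

Call a function *admissible* if it is a finite nonnegative combination of PGFs of processes, on subsets of the leaves, whose hierarchies contain only clades of $T$. This includes $z_i$ and $z_i^2$.

For small $c>0$, the function $f_v(s)-c(s+s^2)$ is a positive multiple of the offspring PGF of a dividing state. Consequently, for every edge $v\to w$, subtracting a small multiple of $\Psi_w$ from $\Psi_v$ leaves an admissible function. If $v$ is the precursor of leaf $i$, the same is true for a small multiple of $z_i+z_i^2$. Applying these facts along the paths to the leaves and averaging over the leaves, we obtain

$$S_0=\lambda\sum_i(z_i+z_i^2)+Z,\qquad \Psi_0=c(S_0+S_0^2)+Z_0.$$

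Here $0<\lambda<1$, the function $Z$ is admissible, and $Z_0$ is a positive multiple of the PGF of a tree process on $T$.

Fix $U\in\mathcal F$. Let $d=|U|$ and $\bar z=d^{-1}\sum_{i\in U}z_i$, and take $0<\varepsilon<\lambda$. Since $d^{-1}\sum_{i\in U}(z_i-\bar z)^2=d^{-1}\sum_{i\in U}z_i^2-\bar z^2$, we have

$$\Psi_0=Z_0+c\Big(S_0-\frac{\varepsilon^2}{d}\sum_{i\in U}z_i^2\Big)+\frac cd\sum_{i\in U}\big(S_0+\varepsilon(z_i-\bar z)\big)^2+c\,\varepsilon^2\bar z^2.$$

The second term is admissible. Each $S_0+\varepsilon(z_i-\bar z)$ is admissible, equals 1 at $\mathbf1$, and involves all leaves. Its square is therefore the PGF of a state that makes two daughters and can reach every leaf. Finally, $\bar z^2$ is the PGF of a state that makes two daughters and has potency $U$.

Thus $\Psi_0$ is a nonnegative combination of PGFs of processes, with weights summing to 1 by evaluation at $\mathbf 1$. A nondividing root realizes this mixture, and its hierarchy consists of $U$ and the clades of $T$. Mixing these equivalent processes over $U\in\mathcal F$ gives the hierarchy $\mathcal F$. Every offspring law used is supported on $\{1,2\}$ or within the support of an original law. ∎

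### 6. Proof of Theorem 5

Let $K_v$ be the largest offspring number at state $v$ of the tree process. Assign weights by $\omega_0=1$ and $\omega_w=\omega_v/K_v$ for each edge $v\to w$. In any genealogy of that process, a set of cells none of which is ancestral to another has total weight at most 1. Hence $\sum_i\omega_iX_i\le1$. Call a clone *full* if equality holds, and give the variable $z_i$ weight $\omega_i$.

Let $\mathcal N$ be an equivalent process. Independence of sisters gives an *exchange property*. In a genealogy of positive probability, any daughter and her descendants can be replaced by any other possible outcome for a daughter of the same mother state, and the probability stays positive.

Fix a branch point $u$ of the tree. We will find a dividing state of $\mathcal N$ with potency $U_u$.

**Step 1: A dividing state with potency contained in $U_u$.** Choose leaves $i$ and $j$ in the two halves of $U_u$. In the tree process, let every cell have its largest number of daughters. Route all cells toward $i$, except for one daughter of one cell in state $u$, which is routed toward $j$ with all her descendants. The resulting clone is full and contains both types. Since $K_u\ge2$,

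$$\omega_iX_i=1-\omega_u/K_u>1-\omega_u.$$

Take a genealogy of $\mathcal N$ that produces these counts with positive probability. Choose a cell that gives rise to both types, although none of her daughters does, and let $s^*$ be her state. This state divides, and the cell has a daughter giving only type $j$.

Suppose that $s^*$ could reach a leaf $k\notin U_u$. Exchanging that daughter would give a possible clone with $X_k\ge1$ and $\omega_iX_i>1-\omega_u$. In the tree, however, the lineage of a type-$k$ cell leaves the path to $u$ at a strict ancestor of $u$. Its first cell off that path has weight at least $\omega_u$ and no type-$i$ descendants. This forces $\omega_iX_i\le1-\omega_u$, a contradiction. So $U_{s^*}\subseteq U_u$.

**Step 2: Restriction to full clones.** Clone sizes are bounded, and every state is reachable and can produce a leaf cell. All PGFs in $\mathcal N$ are therefore polynomials.

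Define the *top part* of such a PGF by keeping its terms of largest weight and normalizing their sum to equal 1 at $\mathbf1$. The top part of $f_s(S_s)$ is the top part of $S_s$ raised to the power $\deg f_s$. The top part of $S_s$ is a convex combination of those of the children of largest weight. The top parts thus define a process $\mathcal N^*$ on a subgraph of $\mathcal N$, with deterministic offspring numbers.

By exchange, every daughter in a full genealogy produces the largest weight available to her. So $s^*$ belongs to $\mathcal N^*$, where it still divides and reaches both $i$ and $j$.

Absorb the nondividing states of $\mathcal N^*$ into the routing probabilities, keeping or adding a single nondividing root. From now on, $S_s$ refers to this process. Each $S_s$ is homogeneous for the weights. It is a convex combination of leaf variables and powers $S_{s'}^{\,n}$ with $n\ge2$.

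For a tree state $v$, let $\Phi_v$ be the top part of its PGF. It has weight $\omega_v$ and involves every variable of $U_v$. If $v$ is not a leaf, then $\Phi_v=L_v^{K_v}$, where $L_v$ is a convex combination of the $\Phi_w$ of its children, with all coefficients positive. The clone PGF of $\mathcal N^*$ is $\Phi_0$.

**Step 3: Induction up the tree.** We prove the following for every tree state $v$.

(I) *If $S_s$ involves a variable outside $U_v$, then it is a polynomial in $\Phi_v$ and the variables outside $U_v$.*

This is trivial for a leaf. For other $v$, we first prove it with $L_v$ in place of $\Phi_v$. If $v$ has one child, that is the inductive hypothesis.

Suppose that $v$ has children $v_1$ and $v_2$. Write $t_1=\Phi_{v_1}$, $t_2=\Phi_{v_2}$ and $L_v=pt_1+(1-p)t_2$. Call a nonleaf state *mixed* if its potency in $\mathcal N^*$ is contained in neither $U_{v_1}$ nor $U_{v_2}$. We prove a stronger statement.

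(II) *For every mixed state $s$, the function $S_s$ is a polynomial in $L_v$ and the variables outside $U_v$.*

Apply (I) to $v_1$ and $v_2$, whose variables are disjoint. It shows that each mixed $S_s$ is a polynomial in $t_1$, $t_2$ and the outside variables. This remains true after subtracting the contributions of mixed children and outside leaves. What is left is homogeneous, and is the sum of a polynomial in the variables of $U_{v_1}$ and one in those of $U_{v_2}$. It must equal $c_1t_1^{n_1}+c_2t_2^{n_2}$ with $c_1,c_2\ge0$.

We may therefore discard the unmixed states and regard $t_1$ and $t_2$ as new leaves, labeled 1 and 2. A power $t_1^n$ or $t_2^n$ with $n\ge2$ is represented by a state making $n$ copies. The clone PGF of this new process is $\Phi_0$ written in the new variables, which are algebraically independent. It depends on $t_1$ and $t_2$ only through $L_v$. Hence $e_1:e_2=p:(1-p)$ and $G_{11}=G_{12}=G_{22}$. By Eq. 2,

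$$0=G_{11}-2G_{12}+G_{22}=\sum_s\kappa_s\big(q_s(1)-q_s(2)\big)^2.$$

Every dividing state thus produces the two new leaves in the expected ratio $p:(1-p)$. With $\mathcal D=(1-p)\partial_{t_1}-p\,\partial_{t_2}$, this says that $\mathcal DS_s(\mathbf1)=0$. The same holds at the root.

If $\mathcal DS_{s'}$ vanishes identically for all nonleaf children $s'$ of $s$, then $\mathcal DS_s$ is constant, and so is zero. Working upward, we find that $\mathcal DS_s\equiv0$ for every nonleaf state. This proves (II).

It remains to pass from $L_v$ to $\Phi_v$, whether $v$ has one child or two. Suppose that $S_s$ involves $z_k$ with $k\notin U_v$. One possible outcome for a daughter of $s$ consists only of type $k$, since she and all her descendants may follow the same path to $k$. Exchanging this outcome for any other changes the clone's weight in $U_v$ by the weight in $U_v$ of the other outcome.

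Because $\Phi_0$ is a polynomial in $\Phi_v$ and the outside variables, the weight in $U_v$ of every full clone is an integer multiple of $\omega_v$. The same is therefore true of every monomial of $S_s$. Since $L_v$ has weight $\omega_v/K_v$, only powers of $L_v^{K_v}=\Phi_v$ occur. This proves (I).

**Step 4: Conclusion.** For $v=u$, the state $s^*$ is mixed. By step 1, statement (II) and homogeneity, $S_{s^*}$ is a positive power of $L_u$. It therefore involves every variable of $U_u$, so $U_{s^*}=U_u$. ∎

Corollary 6 follows by combining Theorems 4 and 5.

### 7. Proof of Corollary 7

Start from Table 1, with A, B and C taken to be leaves.

(i) We may assume $k\ge2$. The mean of an integrable random vector in $\mathbb R^k$ lies in the convex hull of its possible values. Apply this to $(N_v,N_v^2,\dots,N_v^k)$ to replace each offspring law by a finitely supported one with the same first $k$ moments. The dividing states are unchanged, since $f_v''(1)$ is preserved. By Eq. 1 and the chain rule, so are all clone moments up to order $k$.

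(ii) Replace each $N_v$ by $\min(N_v,K)$, which preserves both hierarchies. Under the natural coupling, a clone changes only if some cell of the original genealogy has more than $K$ daughters. Every offspring PGF in Table 1 has radius of convergence greater than 1, so this event has probability at most

$$\sum_ve_v\Pr(N_v>K)\le C_0e^{-cK}$$

for constants $C_0,c>0$ valid for both processes. The original clone laws are equal. The laws of $n$ independent clones from the two capped processes are therefore within total variation distance $2nC_0e^{-cK}$. A test with both error probabilities at most $1/3$ needs this distance to be at least $1/3$. Hence $n\ge e^{cK}/(6C_0)$. ∎
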